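\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator\supp{supp}

\begin{document}

\title[Maxmin Persuasion: A Short Proof]{Maxmin Persuasion with a Known Mean Cutoff: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
I give a short proof of the main results of \citet{SG} on Bayesian persuasion by a maxmin Sender who knows only the mean and bounds of Receiver's cutoff, with ties broken against Sender. The problem reduces to choosing a line that fits under the survival function of the posterior mean. The inequality $4ab\le(a+b)^2$ then identifies the best line when the state is binary or the mean cutoff is small. The reduction also shows that, for any prior on $[0,1]$ with interior mean and any interior mean cutoff, some optimal distribution is uniform on a possibly degenerate interval, apart from an atom at its lower end. This covers the intermediate cutoffs that had been left open. For continuous states, I recover the original small-cutoff threshold under the bound on the prior density used in the original proof. An example shows that the different bound printed in the original text is not sufficient.

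\medskip
\noindent\emph{JEL Classification:} D81, D82, D83
\end{abstract}

\maketitle

\section{Introduction}

A firm is designing a public test of its product. Each customer buys if the expected quality, given the test result, exceeds a personal standard. The firm knows the average standard but not how standards are spread across customers, so it judges a test by the sales it would bring in the worst case. Which test should it choose? And how much does the form of the answer depend on the prior distribution of quality?

\citet{SG}, henceforth SG, studies these questions in a model of Bayesian persuasion \citep{KG} with a maxmin Sender. The answer is stated in terms of \emph{double-truncated uniform distributions} (DTUs), which are uniform on an interval apart from an atom at its lower end, and it has three parts. With a binary state, SG finds all optimal distributions of posteriors. With a smooth unimodal prior satisfying a condition at zero, and a small mean cutoff, a particular DTU is optimal and all optimal distributions share its concavification. With such a prior and a mean cutoff at least as large as the prior mean, no distribution does strictly better than all DTUs.

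I derive all three parts from one observation. A test guarantees Sender a given utility exactly when the probability of persuading a Receiver, as a function of his cutoff, lies above a line that reaches that utility at the mean cutoff. Sender may therefore choose the line instead of the test. Three obvious necessary conditions on the line turn out to be sufficient, and a DTU delivers any line that meets them. What remains is a comparison of lines, which takes one elementary inequality.

Propositions \ref{prop:bin}--\ref{prop:all} below are numbered to match their counterparts in SG. Proposition \ref{prop:bin} is unchanged. Proposition \ref{prop:small} drops unimodality and gives a formula for the optimal slope. It contains SG's result once a misprinted hypothesis is read as in SG's own proof (see Section \ref{sec:small}). Proposition \ref{prop:all} shows that a DTU attains the optimum for every prior and mean cutoff in the model.

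\section{Related Literature}

The model and the results being reproved are due to SG. Neighboring models include \citet{KMZL}, where Sender has a prior over Receiver's type, and \citet{HW}, where she has maxmin preferences over Receiver's private information. Here I discuss the sources of the proof technique.

The closest argument is SG's own. It draws a tangent to the concavification of a candidate distribution, forms the DTU determined by that tangent, and compares tail integrals (Lemma 3 and Appendix B5 there). My Lemmas \ref{lm:line} and \ref{lm:dtu} rest on those ideas. In SG, the comparison comes after a study of the best DTU with each intercept, which uses the implicit function theorem and a case analysis of how a line can cross the prior (Lemmas 9--11). The binary state has a separate proof (Lemmas 4--8). I make the comparison first, where it needs no assumption on the prior. Lemma \ref{lm:mid} and the solution of a quadratic equation then replace both groups of lemmas. In other settings, \citet{Carroll} uses an affine bound to replace an arbitrary contract with a linear one, and \citet{RS} replace an arbitrary distribution of posterior means with a mean-preserving contraction from a parametric family.

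SG also obtains the binary-state solution from the Captain Lotto game solved by \citet{Hart}, with uniqueness from \citet{Amir}. The inequality in Lemma \ref{lm:mid} is a version of the bound imposed by a uniformly randomizing opponent, familiar from \citet{BC} and \citet{Myerson}, with the lower end of the uniform distribution allowed to move away from zero. My proofs do not rely on any of these results.

\section{Model}
\label{sec:model}

\subsection{Setup and Preferences}

Sender (she) and Receiver (he) have a common prior cdf $F$ over a state $\omega\in[0,1]$, with mean $\pi\in(0,1)$. Sender commits to an experiment, and its result gives Receiver a posterior mean $q$. Receiver has a private cutoff $r\in[0,1]$ and takes Sender's preferred action if and only if $q>r$, so ties are broken against Sender throughout. Sender receives $1$ if he takes that action and $0$ otherwise. She knows only that the distribution of $r$ lies in the set $\mathcal T$ of distributions on $[0,1]$ with mean $r^*\in(0,1)$.

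I write $z_+=\max\{z,0\}$, $\delta_x$ for the point mass at $x$, and $U[a,b]$ for the uniform distribution on $[a,b]$. The \emph{concavification} of a cdf is its least concave majorant on $[0,1]$.

\subsection{The Maxmin Persuasion Problem}

Let
\[
C(x)=\int_x^1 (1-F(q))\,dq .
\]
This function is continuous, with $C(0)=\pi$, $C(1)=0$, and $C(x)\ge(\pi-x)_+$. Sender chooses the cdf $G$ of the posterior mean among the mean-preserving contractions of $F$ \citep{Blackwell}. That is, a cdf $G$ on $[0,1]$ is \emph{feasible} if it has mean $\pi$ and satisfies the integral constraint\footnote{Since the means agree, this is the same as SG's constraint $\int_0^xG\le\int_0^xF$.}
\begin{equation}
\label{eq:feas}
\int_x^1(1-G(q))\,dq\le C(x)\qquad\text{for all }x\in[0,1].
\end{equation}
Type $r$ is persuaded with probability $1-G(r)$, so Sender's utility is
\[
V(G)=\inf_{T\in\mathcal T}\int(1-G(r))\,dT(r).
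\]
A feasible $G$ is \emph{optimal} if it maximizes $V$ among feasible distributions.

A DTU with intercept $y\in[0,1)$ and slope $\beta\ge 1-y$ is a cdf with mean $\pi$ that equals $0$ on some interval $[0,\ell)$ and $\min\{y+\beta q,1\}$ on $[\ell,1]$. As in SG's Appendix B1, the boundary cases $\ell=0$ and $\delta_\pi$ are included.

\subsection{Admissible Lines}

A \emph{line} is an affine function $\lambda$ on $[0,1]$. Say that $G$ \emph{secures} $\lambda$ if $1-G\ge\lambda$ on $[0,1]$. Call $\lambda$ \emph{admissible} if
\begin{equation}
\label{eq:adm}
\lambda(0)\le1,\qquad \lambda(1)\le0,\qquad \int_x^1\lambda_+(q)\,dq\le C(x)\quad\text{for all }x\in[0,1].
\end{equation}
A \emph{best line} maximizes $\lambda(r^*)$ among admissible lines. Appendix A1 shows that a feasible distribution is optimal if and only if it secures a best line, and that every admissible line is secured by a feasible DTU.

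For $\lambda(q)=\beta(u-q)$ with $\beta>0$ and $0<u\le1$, the integral in (\ref{eq:adm}) is the area of a triangle, so the last condition reads
\begin{equation}
\label{eq:tri}
\beta\,(u-x)_+^2\le 2C(x)\qquad\text{for all }x\in[0,1].
\end{equation}
Say that $\lambda$ \emph{binds} at $x\in[0,u]$ if (\ref{eq:tri}) holds with equality there. Appendix A2 shows that no admissible line then exceeds $\lambda$ at the midpoint $(x+u)/2$. Likewise, none exceeds it at $0$ if $\lambda(0)=1$, and none exceeds it at $1$ if $\lambda(1)=0$. A line that is highest at two points is highest between them, and this identifies the best line in each case needed below.

\section{The Binary-State Setting}
\label{sec:bin}

When the state is binary, the mean is the only constraint on Sender, and her optimal choices can be listed in full.

\begin{proposition}
\label{prop:bin}
Suppose $\supp(F)=\{0,1\}$. For $\pi>1/2$, the optimal distributions are exactly the cdfs $G$ on $[0,1]$ with mean $\pi$ and $G(q)\le q$ for all $q\in[0,1]$. For $\pi\le1/2$, the only optimal distribution is
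\[
G^*=\begin{cases}
U[0,2\pi] & \text{if } r^*\le\pi,\\[2pt]
(1-\pi/r^*)\,\delta_0+(\pi/r^*)\,U[0,2r^*] & \text{if }\pi\le r^*\le1/2,\\[2pt]
(1-2\pi)\,\delta_0+2\pi\,U[0,1] & \text{if } r^*\ge1/2.
\end{cases}
\]
\end{proposition}
\begin{proof}
See Appendix B.
\end{proof}

For $\pi\le1/2$, the region under $1-G^*$ is a triangle of area $\pi$. Sender would like the midpoint of its base to be $r^*$. The first and third cases arise because neither the height nor the base can exceed $1$.

\section{The Continuous-State Setting}
\label{sec:cont}

In SG's continuous-state setting, $F(0)=0$ and $F$ has a continuous density $f$ that strictly increases up to a mode and strictly decreases after it. I allow any prior, and use smoothness only to compare my threshold for $r^*$ with SG's.

\subsection{Optimal Distributions with Small $r^*$}
\label{sec:small}

Let $D_0$ be the feasible DTU with intercept $0$ that has the least slope. This is SG's \emph{$0$-optimal} DTU, written $G_0^{\beta(0)}$ there.\footnote{SG defines it as the best feasible DTU with intercept $0$. The definitions agree because such a DTU with slope $\beta$ has utility $(1-\beta r^*)_+$. It secures $1-\beta q$, and it obtains exactly this utility against types supported on $\{0,1/\beta\}$, or against $\delta_{r^*}$ if $r^*>1/\beta$.} SG's threshold $q_i$ is the first nonzero point at which $D_0$ meets the prior:\footnote{SG's appendix instead intersects $F$ with the line through the origin that has the slope of $D_0$. The proof covers both definitions.}
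\[
q_i=\inf\{q\in(0,1]: D_0(q)=F(q)\}.
\]
To describe $D_0$ and my own threshold, define
\[
\psi(x)=x+C(x)+\sqrt{C(x)^2+2xC(x)},\qquad u_0=\min_{x\in[0,1]}\psi(x).
\]
Let $x_0$ be the largest minimizer of $\psi$, and let $m_0=(x_0+u_0)/2$.

\begin{proposition}
\label{prop:small}
\leavevmode
\begin{enumerate}
\item[(i)] For any prior, $D_0$ exists and has slope $1/u_0$. If $r^*<m_0$, then $D_0$ is optimal, and every optimal distribution has the same concavification as $D_0$, namely $\min\{q/u_0,1\}$.
\item[(ii)] Suppose $F$ is continuously differentiable, with $F(0)=0$, $F<1$ on $[0,1)$, and $f(0)<1/(2\pi)$. If $r^*\le q_i$, then $r^*<m_0$, so the conclusions of \textup{(i)} hold.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix C1.
\end{proof}

The line $1-q/u_0$ binds at $x_0$, so it is highest among admissible lines at both $0$ and $m_0$. This drives part (i). Part (ii) follows from the first-order condition at $x_0$.

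SG's densities cannot vanish on an interval, so those priors satisfy $F<1$ on $[0,1)$. The condition on $f(0)$ needs a comment. The main text of SG prints the assumption $f'(0)<1-2\pi$, whereas the proof in Appendix B3 there invokes $f(0)<1-2\pi$ and $f(0)<1/(2\pi)$. I assume the weaker of the latter two. The printed version must be a misprint, since Appendix C4 gives a prior that satisfies it and for which $D_0$ is not optimal at $r^*=q_i$.

\subsection{Optimal Distributions with Intermediate and Large $r^*$}

For $r^*\ge\pi$, SG shows that no distribution is strictly better than all DTUs, and that a best DTU exists if $f(1)>0$. The range $q_i<r^*<\pi$ is left open. Working with lines makes these distinctions unnecessary.

\begin{proposition}
\label{prop:all}
For every prior on $[0,1]$ with mean $\pi\in(0,1)$ and every $r^*\in(0,1)$, some DTU is optimal.
\end{proposition}
\begin{proof}
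See Appendix C2.
\end{proof}

The difficulty in SG's intermediate range is that the kink in a DTU's concavification may lie above $r^*$. Here a DTU need only secure the line it was built from, and it does so wherever the kink lies.

\section{Extensions}

SG extends the continuous-state results to priors with finite support. Propositions \ref{prop:small}(i) and \ref{prop:all} already apply to those priors. In that setting SG replaces $q_i$ with the first interior atom of $F$, if there is one, at which the integral constraint for $D_0$ holds with equality. This threshold also lies below $m_0$.

\begin{corollary}
\label{cor:finite}
For any prior, suppose $F(z)<1$ and $D_0$ satisfies \textup{(\ref{eq:feas})} with equality at $z$. Then $z<m_0$, so the conclusions of Proposition \ref{prop:small}\textup{(i)} hold whenever $r^*\le z$.
\end{corollary}
\begin{proof}
See Appendix C3.
\end{proof}

\section{Conclusion}

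A Sender who knows only the mean and bounds of Receiver's cutoff cares only about the lines that her experiment secures. Any such line is also secured by a DTU, so the optimality of DTUs does not depend on the shape of the prior. The prior matters for which lines are admissible. When the state is binary or the mean cutoff is small, one binding point is enough to identify the best of them.

\section*{Appendix A: Omitted Proofs for Section \ref{sec:model}}

\subsection*{A1: From Distributions to Lines}

I first express Sender's utility in terms of lines.

\begin{lemma}
\label{lm:line}
For any cdf $G$ on $[0,1]$, $V(G)=\max\{\lambda(r^*): G\text{ secures }\lambda\}$.
\end{lemma}
\begin{proof}
If $G$ secures $\lambda$, integrating $1-G\ge\lambda$ against each $T\in\mathcal T$ gives $V(G)\ge\lambda(r^*)$. Now let $\varphi(r)$ be the infimum of $\int(1-G)\,dT$ over distributions $T$ on $[0,1]$ with mean $r$. Mixing distributions shows that $\varphi$ is convex, and taking $T=\delta_r$ shows that $0\le\varphi\le1-G$. A supporting line $\lambda$ of $\varphi$ at the interior point $r^*$ is therefore secured by $G$, and $\lambda(r^*)=\varphi(r^*)=V(G)$.
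\end{proof}

Next I determine which lines Sender can secure.

\begin{lemma}
\label{lm:dtu}
Every line secured by a feasible distribution is admissible. Every admissible line $\lambda$ is secured by a feasible DTU $D_\lambda$.
\end{lemma}
\begin{proof}
If a feasible $G$ secures $\lambda$, then $\lambda_+\le1-G$. So (\ref{eq:adm}) follows from $G(0)\ge0$, $G(1)=1$, and (\ref{eq:feas}).

Now let $\lambda$ be admissible. Then $\lambda_+$ is nonincreasing, is less than $1$ on $(0,1]$, and vanishes at $1$. The function
\begin{equation}
\label{eq:M}
M(t)=t+\int_t^1\lambda_+(q)\,dq
\end{equation}
is thus continuous and strictly increasing, with $M(0)\le C(0)=\pi<M(1)$. Let $\ell$ solve $M(\ell)=\pi$, and set $D_\lambda=0$ on $[0,\ell)$ and $D_\lambda=1-\lambda_+$ on $[\ell,1]$. This cdf secures $\lambda$ and has mean $M(\ell)=\pi$. It is a DTU, with $y+\beta q=1-\lambda(q)$ if $\lambda(0)>0$ and $D_\lambda=\delta_\pi$ otherwise. Finally,
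\[
\int_x^1(1-D_\lambda(q))\,dq=
\begin{cases}
\pi-x & \text{if } x\le\ell,\\
\int_x^1\lambda_+(q)\,dq & \text{if } x\ge\ell,
\end{cases}
\]
and both expressions are at most $C(x)$.
\end{proof}

\begin{corollary}
\label{cor:red}
A best line exists, and a feasible distribution is optimal if and only if it secures a best line.
\end{corollary}
\begin{proof}
The zero line is admissible, so it suffices to consider admissible lines with $\lambda(r^*)\ge0$. In the coordinates $(\lambda(0),\lambda(r^*))$ these form a closed subset of $[0,1]^2$, so $\lambda(r^*)$ attains a maximum $w$. By the two lemmas, every feasible $G$ has $V(G)\le w$, with equality if and only if $G$ secures a best line. By Lemma \ref{lm:dtu}, some feasible $G$ does.
\end{proof}

\subsection*{A2: Identifying the Best Line}

\begin{lemma}
\label{lm:mid}
Let $\lambda(q)=\beta(u-q)$, with $\beta>0$ and $0<u\le1$, be admissible and bind at $x\in[0,u]$. Put $m=(x+u)/2$, and suppose one of the following holds:
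\begin{enumerate}
\item[(a)] $r^*=m$ and $x<u$;
\item[(b)] $r^*<m$ and $\lambda(0)=1$;
\item[(c)] $r^*>m$ and $\lambda(1)=0$.
\end{enumerate}
Then a feasible $G$ is optimal if and only if it secures $\lambda$, and every optimal $G$ equals $1-\lambda_+$ on $[x,1]$.
\end{lemma}
\begin{proof}
Let $\mu\ne\lambda$ be admissible. I claim that $\mu(m)\le\lambda(m)$, strictly if $x<u$. Since $\lambda(m)=\beta(u-x)/2$, this is clear when $\mu(m)\le0$. Otherwise $\mu(q)=\gamma(v-q)$ with $\gamma>0$ and $m<v\le1$. The inequality $4ab\le(a+b)^2$ and (\ref{eq:tri}) give
\[
4\gamma(m-x)(v-m)\le\gamma(v-x)^2\le2C(x)=\beta(u-x)^2 .
\]
The second term is positive, so $x<u$. The outer terms are $4(m-x)\mu(m)$ and $4(m-x)\lambda(m)$. Equality throughout would force $v-m=m-x$, hence $v=u$ and then $\gamma=\beta$. As $\mu\neq\lambda$, the claim follows.

In case (a), the claim says that $\mu(r^*)<\lambda(r^*)$. In cases (b) and (c), the nonzero affine function $\lambda-\mu$ is nonnegative at $m$ and at $0$ or $1$, respectively. It is therefore positive at $r^*$, which lies strictly between those two points. So $\lambda$ is the only best line, and Corollary \ref{cor:red} gives the first conclusion.

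If $G$ is optimal, then $1-G-\lambda_+$ is nonnegative, right-continuous, and zero at $1$. Its integral over $[x,1]$ is at most $C(x)-C(x)=0$, so it vanishes on $[x,1]$.
\end{proof}

\section*{Appendix B: Omitted Proofs for Section \ref{sec:bin}}

\begin{proof}[Proof of Proposition \ref{prop:bin}]
Here $C(x)=\pi(1-x)$. Every cdf $G$ on $[0,1]$ with mean $\pi$ is feasible, because the left side of (\ref{eq:feas}) equals $\int(q-x)_+\,dG(q)$ and $(q-x)_+\le q(1-x)$.

If $\pi>1/2$, the line $1-q$ is admissible, since $(1-x)^2\le2\pi(1-x)$. It binds at $x=u=1$. By Lemma \ref{lm:mid}(b), a feasible $G$ is optimal if and only if $G(q)\le q$ for all $q$.

If $\pi\le1/2$, let $u$ equal $2\pi$, $2r^*$, or $1$ in the three cases of the statement. Then $G^*$ has mean $\pi$, and $1-G^*=\lambda_+$ for $\lambda(q)=2\pi(u-q)/u^2$. This line is admissible by Lemma \ref{lm:dtu} and binds at $x=0$, so $m=u/2$. Lemma \ref{lm:mid} applies through (b) if $r^*<\pi$, through (a) if $\pi\le r^*\le1/2$, and through (c) if $r^*>1/2$. Hence $G^*$ is optimal, and every optimal distribution equals $G^*$ on $[0,1]$.
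\end{proof}

\section*{Appendix C: Omitted Proofs for Sections \ref{sec:cont} and 6}

\subsection*{C1: Small $r^*$}

\begin{proof}[Proof of Proposition \ref{prop:small}\textup{(i)}]
As a quadratic in $u$, the expression $(u-x)^2-2uC(x)$ is nonpositive at $u=x$ and has larger root $\psi(x)$. So by (\ref{eq:tri}), the line $1-q/u$ with $0<u\le1$ is admissible if and only if $u\le\psi(x)$ for all $x$, that is, $u\le u_0$. Also $\pi\le u_0\le1$, since $\psi(x)\ge x+C(x)\ge\pi$ and $\psi(1)=1$. Thus $\lambda(q)=1-q/u_0$ is admissible, and it binds at $x_0$ because $u_0=\psi(x_0)\ge x_0$.

A feasible DTU with intercept $0$ and slope $\beta$ secures $1-\beta q$, so $\beta\ge1/u_0$ by Lemma \ref{lm:dtu}. Hence $D_0=D_\lambda$.

If $r^*<m_0$, Lemma \ref{lm:mid}(b) shows that $D_0$ is optimal, and that every optimal $G$ satisfies $G(q)\le q/u_0$ for all $q$ and $G(u_0)=1$. So $\min\{q/u_0,1\}$ is a concave majorant of $G$. It is the least one, because every concave majorant is at least $0$ at $0$ and at least $1$ on $[u_0,1]$.
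\end{proof}

For the same line $\lambda$, the function in (\ref{eq:M}) satisfies $M(x_0)=x_0+C(x_0)\ge\pi$. The truncation point $\ell$ of $D_0$ therefore satisfies
\begin{equation}
\label{eq:ell}
\ell\le x_0 .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:small}\textup{(ii)}]
If $x_0=1$, then $m_0=1>r^*$. So let $x_0<1$. Then $C(x_0)>0$, which gives $x_0<m_0<u_0$. The slack
\[
g(x)=C(x)-\frac{(u_0-x)^2}{2u_0}
\]
is nonnegative on $[0,u_0]$, vanishes at $x_0$, and has derivative $g'(x)=F(x)-x/u_0$. If $x_0$ were $0$, then $u_0=\psi(0)=2\pi$, and $f(0)<1/(2\pi)$ would make $g'$, and hence $g$, negative just above $0$. So $x_0$ is an interior minimum of $g$, and $F(x_0)=x_0/u_0$. By (\ref{eq:ell}), this also equals $D_0(x_0)$. Therefore $r^*\le q_i\le x_0<m_0$.
\end{proof}

\subsection*{C2: Arbitrary $r^*$}

\begin{proof}[Proof of Proposition \ref{prop:all}]
Take a best line $\lambda$. The feasible DTU $D_\lambda$ of Lemma \ref{lm:dtu} secures it, and so is optimal by Corollary \ref{cor:red}.
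\end{proof}

\subsection*{C3: The Finite-State Threshold}

\begin{proof}[Proof of Corollary \ref{cor:finite}]
If $z<\ell$, then $z<x_0\le m_0$ by (\ref{eq:ell}). If $z\ge\ell$, the hypotheses say that $(u_0-z)_+^2=2u_0C(z)>0$. Hence $z<u_0$ and $\psi(z)=u_0$. The latter gives $z\le x_0$, so again $z<m_0$.
\end{proof}

\subsection*{C4: The Condition on the Density}

This example is not used in the proofs. Let $F(q)=2q-q^2$, so that $\pi=1/3$ and $C(x)=(1-x)^3/3$. The density is unimodal with mode $0$, and $f'(0)=-2<1-2\pi$, so SG's printed assumptions hold. The identities
\begin{align*}
C(x)-\tfrac34\left(\tfrac23-x\right)^2&=\tfrac1{12}\,x^2(3-4x),\\
C(x)-\tfrac9{16}\left(\tfrac34-x\right)^2&=\tfrac13\left(x-\tfrac14\right)^2\left(\tfrac{13}{16}-x\right)
\end{align*}
show that the lines $\frac32(\frac23-q)$ and $\frac98(\frac34-q)$ are both admissible. Since $u_0\le\psi(0)=2/3$, the first gives $D_0=U[0,2/3]$, and so $q_i=1/2$. At $r^*=1/2$, Sender's utility from $D_0$ is $1/4$, while the second line guarantees her $9/32$. The printed condition therefore cannot replace $f(0)<1/(2\pi)$ in Proposition \ref{prop:small}(ii).

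\end{document}
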